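# Jeffreys' prior is not asymptotically least favorable under optional stopping

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a sample of fixed size from a smooth parametric family, Jeffreys' prior asymptotically maximizes the mutual information between the parameter and the data. We prove that this fails when the sample size may depend on the data and only its mean under the prior is bounded. For smooth identifiable $d$-dimensional families on compact sets, the maximal information exceeds the value found by Clarke and Barron by $\kappa_d+o(1)$. The constant $\kappa_d$ does not depend on the family, and it is bounded away from zero and infinity uniformly in $d$. No fixed prior with a positive continuous density obtains any of this gain. Every asymptotically least favorable sequence of priors converges weakly to Jeffreys' prior, yet becomes singular with respect to it. A gain persists under a deterministic total sample size when observations are allocated adaptively among sufficiently many populations.

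*AMS Subject Classification:* Primary 62C10, 62L15; secondary 62B10, 94A15.

*Key words:* Jeffreys' prior; least favorable priors; mutual information; optimal stopping; reference priors; stationary random measures.

## 1. Introduction

Lindley (1956) proposed mutual information as the measure of what an experiment teaches, and he used it to decide when sampling should stop; see also DeGroot (1962). Bernardo (1979) used the same quantity to choose the prior. Clarke and Barron (1994) justified Bernardo's proposal for samples of fixed size: Jeffreys' prior asymptotically maximizes the information, or equivalently the Bayes risk under cumulative entropy loss. Here we make both choices together.

There are reasons to expect the same answer. Under a smooth prior the posterior variance is asymptotically determined by the sample size and the Fisher information, so a stopping rule has little to react to. Earlier work on reference priors for a given stopping rule (Ye, 1993; Sun and Berger, 2008) starts from the Fisher information $E_\theta N\cdot I(\theta)$ of the stopped sample, which sees the rule only through its mean. The exact maximizers for fixed samples are typically discrete (Smith, 1971; Berger et al., 1989), but they converge weakly to Jeffreys' prior (Scholl, 1998) and their advantage over it vanishes. For a bounded normal mean, the number of their atoms is of larger order than $\sqrt n$ (Abbott and Machta, 2019, heuristically; Firdaus et al., 2026).

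On the other hand, sequential procedures save observations when the parameter is confined to a lattice and must be identified with small probability of error (Robbins, 1970). A lattice that coarse wastes information. The question is whether some arrangement of the prior mass saves more than it wastes. We show that one always does.

Let $X_1,X_2,\dots$ be independent with density $p_\theta$, where $\theta$ lies in a compact set $K\subset\mathbb R^d$. For a prior $w$ on $K$ put

$$S_n(w)=\sup\{I(\Theta;X^N): EN\le n\},\qquad S_n^*=\sup_w S_n(w). \tag{1.1}$$

Here $N$ ranges over stopping times, $X^N=(X_1,\dots,X_N)$, and $EN$ is computed under the joint law of $\Theta$ and the data. Write

$$c=\int_K\sqrt{\det I(\theta)}\,d\theta,\qquad w^*(\theta)=\frac{\sqrt{\det I(\theta)}}{c},\qquad b_n=\frac d2\log\frac n{2\pi e}+\log c .$$

Thus $w^*$ is Jeffreys' prior, and $b_n$ is the maximal information for $N\equiv n$, up to $o(1)$.

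We have three aims. The first is to prove that $S_n^*=b_n+\kappa_d+o(1)$ for smooth families, while $S_n(w^*)=b_n+o(1)$. The second is to prove that $\kappa_d$ lies between two positive absolute constants. The third is to show that asymptotically optimal priors must concentrate on sets of vanishing volume. We do not obtain $\kappa_d$ in closed form, and we do not treat the stronger constraint $\sup_\theta E_\theta N\le n$.

Two ideas in the proofs are borrowed. The use of analyticity to restrict the support of an optimal prior goes back to Smith (1971). Our high-dimensional construction combines a Poisson codebook, as in Anantharam and Baccelli (2015), with a threshold stopping rule of the kind used by Polyanskiy et al. (2011).

Section 2 states the results, and Sections 3–5 prove them. Section 6 gives interpretations.

## 2. Formal statements of conditions and main results

The sample space is standard Borel. The family is defined on a compact convex set $\Omega$ that contains $K$ in its interior. The set $K$ has positive volume and its boundary has volume zero. Logarithms are natural.

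**Condition 1.** The densities are positive, and $\log p_\theta(x)$ is twice continuously differentiable in $\theta$ on $\Omega$. The function
$$M(x)=\sup_{\theta\in\Omega}\{|\nabla\log p_\theta(x)|+\|\nabla^2\log p_\theta(x)\|\}$$
satisfies $\sup_{\theta\in\Omega}E_\theta M^3<\infty$.

**Condition 2.** The Fisher information $I(\theta)$ is positive definite on $\Omega$.

**Condition 3.** The map $\theta\mapsto P_\theta$ is one-to-one.

These conditions hold for any regular minimal exponential family when $\Omega$ lies inside the natural parameter space. For comparison we recall the fixed-sample result.

**Theorem 0** (Clarke and Barron, 1994). *Under Conditions 1–3, $\sup_w I(\Theta;X^n)=b_n+o(1)$. If $w$ has a positive continuous density on $K$, then $I(\Theta;X^n)=b_n-D(w\|w^*)+o(1)$.*

Our constant is defined by the model $Y_t=t\Theta+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^d$. Put $\lambda=d/2$, $a_d=\lambda(1+\log 2\pi e)$, and

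$$V(w)=\sup_\tau\{I(\Theta;Y^\tau)-\lambda E\tau\},$$

where $\tau$ ranges over stopping times of finite mean. For a prior $w$ on $[0,L]^d$ let

$$v(w;L)=V(w)-d\log L+a_d,\qquad v(L)=\sup_w v(w;L),\qquad \kappa_d=\inf_{L>0}v(L). \tag{2.1}$$

**Theorem 1.** *Assume Conditions 1–3. Then*

$$S_n^*=\frac d2\log\frac n{2\pi e}+\log\int_K\sqrt{\det I(\theta)}\,d\theta+\kappa_d+o(1). \tag{2.2}$$

*For every fixed $w$ with a positive continuous density on $K$,*

$$S_n(w)=b_n-D(w\|w^*)+o(1). \tag{2.3}$$

**Theorem 2.** *We have $0<\inf_d\kappa_d\le\sup_d\kappa_d<\infty$.*

**Theorem 3.** *Assume Conditions 1–3, and let $w_n$ be priors on $K$ with $S_n^*-S_n(w_n)\to0$. Then $w_n\to w^*$ weakly, and there are Borel sets $E_n$ with $w_n(E_n)\to1$ and $w^*(E_n)\to0$.*

For the corollary, consider $r$ populations from the same one-parameter family, each with its own parameter in $K$. At most $rn$ observations may be taken in total, on every sample path.

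**Corollary 1.** *Assume Conditions 1–3 with $d=1$. If the allocation is fixed in advance, the maximal information about the $r$ parameters is $rb_n+o(1)$ as $n\to\infty$. For every $\delta>0$, if $r$ and $n$ are large enough, some product prior and adaptive allocation give information at least $r(b_n+\kappa_1-\delta)$.*

The source of the gain can be seen informally. In the Brownian model, perturb a flat prior by $\alpha\cos a\theta_1$, and put $\varepsilon=e^{-a^2/2}$. At time one this loses information of order $\alpha^2\varepsilon^2$. It also makes the posterior variance oscillate, as a function of the data, with amplitude $\alpha\varepsilon a^2$. Sampling longer when the variance is high gains an amount of order $\alpha^2\varepsilon^2a^4$. For large $a$ the gain is the larger term.

## 3. Proof of Theorem 1

We use three standard consequences of the conditions. Throughout, $C$ denotes a constant that may change from line to line.

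(a) By Taylor's formula, $D(P_\theta\|P_{\theta'})\le C|\theta-\theta'|^2$.

(b) There are estimators with $\sup_\theta E_\theta|\hat\theta_m-\theta|^2\le C/m$. Indeed, by compactness, the probabilities of a sufficiently fine finite partition of the sample space define an injective immersion of $\Omega$. This map is bi-Lipschitz, so the minimum distance estimator based on the frequencies will do.

(c) Suppose that $\theta_n\to\theta_0\in K$, that $nA_n^tI(\theta_n)A_n$ tends to the identity, and that $m/n\to h$. Let $Z_n(u)$ be the likelihood ratio of $\theta_n+A_nu$ to $\theta_n$ for $m$ observations. Under $\theta_n$, the process $Z_n$ converges in law in $C([0,L]^d)$ to $\exp(u\cdot B_h-h|u|^2/2)$. Also $EZ_n(u)\log^2Z_n(u)$ is bounded uniformly in $n$ and $u$. These facts follow from Taylor's formula, Lyapunov's theorem and the law of large numbers.

For real $n$, call $I(\Theta;X^N)-\lambda EN/n$ the *payoff* of $N$. Let $V_n(w)$ be the supremum of the payoff. If $J$ is a discrete function of $\Theta$, with conditional priors $w^j$, the chain rule gives

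$$V_n(w)\le H(J)+\sum_jP(J=j)V_n(w^j). \tag{3.1}$$

The same holds for $V$. Cutting a large cube into cubes of side $L$ shows that $\limsup_{L'\to\infty}v(L')\le v(L)$. Hence $v(L)\to\kappa_d$. The uniform prior with $\tau\equiv1$ shows that $\kappa_d\ge0$.

Let $\psi(y)$ be the largest entropy of a $\mathbb Z^d$-valued variable whose norm has mean at most $y$. This function is concave and increasing, with $\psi(0+)=0$ and $\psi(y)=O(\log y)$ at infinity.

**Lemma 1.** *For every prior, rule and point $a$,*

$$
\begin{aligned}
I(\Theta;X^N)&\le\psi(C\sqrt n\,E|\Theta-a|)+\lambda EN/(2n),\\
I(\Theta;Y^\tau)&\le\psi(CE|\Theta-a|)+\lambda E\tau/2 .
\end{aligned}\tag{3.2}
$$

*Truncating $N$ at a fixed time $m\ge Tn$, or $\tau$ at time $T$, lowers the payoff by at most $\psi(C/\sqrt T)$.*

**Proof.** Take a cubical grid with one cube centered at $a$. By (a), its mesh can be a constant multiple of $n^{-1/2}$ such that relative entropies within each cube are at most $\lambda/(2n)$. The index $J$ of the cube containing $\Theta$ satisfies $|J|\le C\sqrt n|\Theta-a|$. Wald's identity gives $I(\Theta;X^N\mid J)\le\lambda EN/(2n)$, which proves the first bound.

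The loss from truncation is at most the mean of $V_n$ at the posterior given $X^m$. Apply (3.2) to that posterior with $a=\hat\theta_m$, and use (b) and the concavity of $\psi$. The Brownian case is the same. □

**Lemma 2.** *Let $\theta_n,A_n$ be as in (c), and let $u_n\to u$ weakly be priors on $[0,L]^d$. If $w_n$ is the image of $u_n$ under $x\mapsto\theta_n+A_nx$, then $V_n(w_n)\to V(u)$. Moreover, $V$ is weakly continuous on any set of priors on $\mathbb R^d$ with bounded second moments.*

**Proof.** Rounding $N$ up to a multiple of $m=\lceil hn\rceil$ costs at most $\lambda m/n$. By Lemma 1 it therefore suffices to treat rules that observe at most a fixed number of blocks of size $m$. Their values satisfy $U_{n,0}=0$ and

$$U_{n,j+1}(u)=\max\Big\{0,\;E\big[\bar Z_n\{D(u^+\|u)+U_{n,j}(u^+)\}\big]-\lambda m/n\Big\}.$$

Here $\bar Z_n=\int Z_n\,du$, $u^+=Z_nu/\bar Z_n$, and the expectation is under $\theta_n$. The Brownian values $U_j$ satisfy the corresponding recursion. All these values are bounded, by (3.2).

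Suppose that $U_{n,j}(u_n)\to U_j(u)$ whenever $u_n\to u$. Then the expression in square brackets converges in law, by (c). It is nonnegative and at most $1+\int Z_n\log^+Z_n\,du_n$ plus a constant multiple of $\bar Z_n$. So it is uniformly integrable, again by (c). This completes the induction and proves the first claim. Convergence along all such sequences also shows that $V$ is continuous on the priors carried by a fixed cube.

For a general prior write $w=(1-\epsilon)w'+\epsilon w''$, where $w'$ is $w$ conditioned on a large cube. By (3.1), Lemma 1 and the concavity of information in the prior,

$$(1-\epsilon)\{V(w')-\psi(C/\sqrt T)\}-\epsilon\lambda T\le V(w)\le V(w')+H(\epsilon,1-\epsilon)+\epsilon\psi(CE|\Theta|/\epsilon).$$

Thus $V(w)-V(w')\to0$ as the cube grows, uniformly under a second moment bound. Choosing cubes whose boundaries are null for the limiting prior finishes the proof. □

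*Upper bound.* Divide $\mathbb R^d$ into cubical blocks of side $n^{-1/4}$. In each block that meets $K$, choose a point $\theta\in K$ and cover the block by a tiling with translates of $(nI(\theta))^{-1/2}[0,L)^d$. A *cell* is a nonempty intersection of a tile with its block and with $K$. It is *full* if it is the whole tile.

The number $k_n$ of cells and the number of full cells are both $(1+o(1))cn^{d/2}L^{-d}$. Uniformly, each full cell has Jeffreys mass $(1+o(1))/k_n$, and no cell has more.

Let $J$ be the cell containing $\Theta$. Let $\Delta_n(w)=\log k_n-H(J)$ be the relative entropy of its law from the uniform law, and let $u^j$ be the conditional prior in the coordinates of tile $j$. Lemma 2 holds uniformly over cells and priors, by compactness. So (3.1) gives, uniformly in $w$ for fixed $L$,

$$S_n(w)-b_n\le V_n(w)+\lambda-b_n\le-\Delta_n(w)+\sum_jP(J=j)\,v(u^j;L)+o(1). \tag{3.3}$$

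Letting $n\to\infty$ and then $L\to\infty$ gives the upper bound in (2.2).

*Lower bound.* Use tiles of side $L+2\sqrt L$, and call the central cube of side $L$ in a full cell its *core*. Choose $J$ uniformly among the full cells. Within the core, draw $\Theta$ from a prior attaining $v(L)$.

First take $\lceil\epsilon n\rceil$ pilot observations, form $\hat\theta$, and let $\hat J$ index the nearest core. Then apply to fresh observations a rule for core $\hat J$ that is bounded by $\lceil Tn\rceil$ and is within $\psi(C/\sqrt T)+o(1)$ of optimal.

Let $R$ count the other cores that are at least as near to $\hat\theta$ as the true core, and put $\zeta=\sqrt n|\hat\theta-\Theta|$. Then $R=0$ unless $\zeta\ge\sqrt L/C$, and always $R\le C(1+\zeta/L)^d$. By (b), $ER^{1/d}\le C(\epsilon L)^{-1/2}$. Match the cores, in order of distance from $\hat\theta$, with the points of $\mathbb Z^d$ in order of norm. This gives

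$$P(\hat J\ne J)\le C(\epsilon L)^{-1/2},\qquad H(J\mid\text{pilot})\le\psi\big(C(\epsilon L)^{-1/2}\big).$$

Compare our second stage with the one that uses the rule for the true core on the same observations. Condition on $J$ and the pilot. If $\hat J=J$, the two stages coincide. Otherwise, (3.2) bounds the information in all $\lceil Tn\rceil$ fresh observations by $\psi(CL)+\lambda T$, and the sampling costs differ by at most $\lambda T+o(1)$.

Now $I(\Theta;\text{data})=I(J;\text{data})+I(\Theta;\text{data}\mid J)$. By Lemma 2, the payoff is therefore at least

$$
\begin{aligned}
b_n-\lambda+v(L)&-d\log(1+2L^{-1/2})-\lambda\epsilon-\psi(C/\sqrt T)\\
&-\psi\big(C(\epsilon L)^{-1/2}\big)-C(\epsilon L)^{-1/2}\{\psi(CL)+2\lambda T\}+o(1).
\end{aligned}
$$

Let $n\to\infty$, then $L\to\infty$, and then $\epsilon\to0$ and $T\to\infty$. With (3.3), this yields

$$\Lambda(n):=\sup_wV_n(w)=b_n-\lambda+\kappa_d+o(1). \tag{3.4}$$

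Suppose a prior and a rule have payoff at least $\Lambda(n)-\delta$. For $s>0$ we have $I(\Theta;X^N)-s\lambda EN/n\le\Lambda(n/s)$, so

$$\lambda(1-s)EN/n\le\delta-\lambda\log s+o(1).$$

Taking $s=1\pm\sqrt\delta$ shows that $EN/n=1+O(\sqrt\delta)+o(1)$. Run the construction with $(1-C\sqrt\delta)n$ in place of $n$. It then satisfies $EN\le(1-\sqrt\delta)n$ and gives information $b_n+\kappa_d-O(\sqrt\delta)+o(1)$. This proves (2.2).

*Fixed priors.* Let $w$ have a positive continuous density. Then $\Delta_n(w)\to D(w\|w^*)$. The full cells carry mass $1-o(1)$, and on them $u^j$ tends uniformly to the uniform law $u_L$ on $[0,L]^d$. By (3.3) and Theorem 0, it remains to show that $\limsup_Lv(u_L;L)\le0$.

Let $\Sigma_t$ be the trace of the posterior covariance at time $t$. Duncan's (1970) formula states that

$$I(\Theta;Y^\tau)=\frac12E\int_0^\tau\Sigma_t\,dt. \tag{3.5}$$

Under $u_L$ the posterior is a product of truncated normal laws. Hence $\Sigma_t\le d/t$, and $\Sigma_t\to d/t$ in probability as $L\to\infty$. Consequently

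$$V(u_L)\le E\int_0^1(\Sigma_t/2-\lambda)^+dt=I(\Theta;Y_1)-\lambda+o(1)=d\log L-a_d+o(1).$$

This proves (2.3). □

**Proof of the corollary.** For a fixed allocation $n_1,\dots,n_r$, the information is at most the sum of the $r$ fixed-sample maxima, and a product prior attains that sum. The first claim follows from Theorem 0 and the concavity of the logarithm.

For the second, take the rule constructed above, with information at least $b_n+\kappa_1-\delta/2$ and $EN\le(1-\eta)n$ for some $\eta>0$. Its length is at most $C_\delta n$, and its pilot alone gives information at least $b_n-C_\delta$. Give the populations independent copies of its prior, and take all $r$ pilots. Then run the second stages in turn, skipping any for which fewer than $C_\delta n$ observations remain.

By Chebyshev's inequality, each stage is skipped with probability $O(1/r)$, uniformly in large $n$. That event is independent of the parameter and the data of the population concerned. The posterior is a product, so the informations add, and each is at least $b_n+\kappa_1-\delta/2-O(1/r)$. □

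## 4. Proof of Theorem 2

We first remove the boundary of the cube. Write $\bar Y_t=Y_t/t$, and let $\varphi_t$ be the normal density with mean zero and covariance $t^{-1}$ times the identity. From now on $P_\theta$ and $E_\theta$ refer to $Y_t=t\theta+B_t$.

A *scheme* consists of a stationary random measure $\mu$ on $\mathbb R^d$ of intensity one, and a stopping rule $\tau$. The rule may depend on $\mu$ and on other randomness jointly stationary with $\mu$; we call all of this the environment. We require that $\tau$ be unchanged when the environment and the path $\bar Y$ are translated together. We also require $0<\tau<\infty$ almost surely under $P_\theta$, for $\mu$-almost every $\theta$.

For a translation invariant function $G$ of the environment, the parameter and the path, put

$$\langle G\rangle=E\int_{[0,1]^d}E_\theta G\;\mu(d\theta).$$

Define

$$m_t=\int\varphi_t(\bar Y_t-\theta)\,\mu(d\theta),\qquad \rho_t(d\theta)=\frac{\varphi_t(\bar Y_t-\theta)}{m_t}\,\mu(d\theta).$$

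With $f(t)=\lambda(\log t-t+1)\le0$, set

$$g_t(\theta)=\log\frac{\varphi_t(\bar Y_t-\theta)}{m_t}-\lambda t+a_d=f(t)+\frac{d-t|\bar Y_t-\theta|^2}2-\log m_t. \tag{4.1}$$

The *value* of the scheme is $\langle g_\tau\rangle$.

We use the mass transport principle: a measure on $\mathbb R^d\times\mathbb R^d$ that is invariant under simultaneous translations gives equal mass to $[0,1]^d\times\mathbb R^d$ and $\mathbb R^d\times[0,1]^d$. See Last and Thorisson (2009).

**Lemma 3.** (i) *Suppose $\langle\tau\rangle<\infty$. Let $q(\theta)\ge0$ be an invariant function of the environment, $\theta$ and $Y^\tau$, with $\int q\,d\mu\le1$ and $\langle\log^-q\rangle<\infty$. Then*
$$\langle\log q\rangle-\lambda\langle\tau\rangle+a_d\le\kappa_d .$$
*In particular, a scheme with $\langle\tau\rangle<\infty$ and finite value has value at most $\kappa_d$.*

(ii) *Let $\nu$ be jointly stationary with the environment, and define $m^\nu_t$ as $m_t$ with $\nu$ in place of $\mu$. Then $\langle m_\tau^\nu/m_\tau\rangle$ is at most the intensity of $\nu$. In particular, $\langle1/m_\tau\rangle\le1$.*

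**Proof.** Let $A=[0,L]^d$ and fix the environment. Under the prior $\mu|_A/\mu(A)$, the function $\mu(A)q$ is a subprobability density, so $I(\Theta;Y^\tau)\ge\log\mu(A)+E\log q(\Theta)$. Subtract $\lambda E\tau$, multiply by $\mu(A)/L^d$, and average over the environment. Jensen's inequality gives $E\mu(A)\log\mu(A)\ge L^d\log L^d$. Thus the left side in (i) is at most $v(L)$ for every $L$.

For (ii), the likelihood ratio formula gives

$$E_\theta[\varphi_\tau(\bar Y_\tau-x)/m_\tau;\,\tau<\infty]=E_x[\varphi_\tau(\bar Y_\tau-\theta)/m_\tau;\,\tau<\infty]. \tag{4.2}$$

Multiply by $\mu(d\theta)\nu(dx)$ and apply mass transport. The integral of the right side with respect to $\mu(d\theta)$ is at most one. □

We need one fact from optimal stopping. For a prior with finite second moment, the first time at which $V$ vanishes at the posterior is an optimal rule. This is the usual first-entry theorem (Shiryaev, 1978, Chapter 3). It applies when the reward and the value function are continuous, the supremum of the reward is integrable, and the reward tends to $-\infty$.

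Here the reward is $\int_0^t(\Sigma_s/2-\lambda)\,ds$, by (3.5). Continuity of $V$ is Lemma 2. The other two properties follow from $E\Sigma_s\le\Sigma_0$ and $E\Sigma_s^2\le E|\bar Y_s-\Theta|^4\le C/s^2$. The optimal payoff is nonnegative, so by (3.2) the optimal rule satisfies

$$E\tau\le(2/\lambda)\,\psi(CE|\Theta-a|)\quad\text{for every }a. \tag{4.3}$$

**Lemma 4.** *Suppose $L_j\to\infty$ and $v(w_j;L_j)\to\kappa_d$, and suppose that the total mass of $w_j\wedge u_{L_j}$ tends to $\beta$. Then there is a scheme of value $\kappa_d$ whose rule is*
$$\tau=\inf\{t>0:V(\rho_t)=0\}.$$
*It satisfies $\langle\tau+|\log\tau|\rangle<\infty$ and $\langle\log m_1\rangle<\infty$. The absolutely continuous part of its measure $\mu$ has intensity at least $\beta$.*

**Proof.** Let $\mu_j$ be the measure $L_j^dw_j$, seen from a point chosen uniformly in the enlarged cube $[-\sqrt{L_j},L_j+\sqrt{L_j}]^d$. The mean of $\mu_j$ is at most Lebesgue measure. Along a subsequence, $\mu_j$ and its minimum with Lebesgue measure converge jointly in law, for the vague topology. The first limit $\mu$ is stationary. The second has intensity $\beta$ and lies below both $\mu$ and Lebesgue measure. This gives the last assertion.

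Fix $t>0$. For a measure $\mu$ put $m=\int\varphi_t\,d\mu$, $Q=\int|\theta|^2\varphi_t\,d\mu$, and

$$F_t(\mu)=m\{f(t)-\log m+V(\varphi_t\mu/m)\},\qquad F_t(0)=0.$$

Forcing a rule to continue until time $t$ costs at most $\lambda t$. Write $I(\Theta;Y_t)$ as the differential entropy of $\bar Y_t$ minus that of the noise. We obtain

$$v(w_j;L_j)-\lambda t\le EF_t(\mu_j)+o(1). \tag{4.4}$$

Values of $\bar Y_t$ outside the enlarged cube contribute $o(1)$, by the normal tail bound and (3.2).

Also by (3.2), for each $\epsilon>0$,

$$F_t\le m(C_\epsilon-\log m)+\epsilon Q,$$

and $EQ\le d/t$ for every $\mu_j$. Together with (4.4), this bounds $E\,m\log m$ uniformly in $j$. Hence the variables $m$ are uniformly integrable. Their means tend to one, so $\mu$ has intensity one. Fatou's lemma gives $\langle\log m_t\rangle=E\,m\log m<\infty$.

The bound on the mean of $\mu_j$ controls the tails of the integrals $m$ and $Q$. By Lemma 2, $F_t(\mu_j)-\epsilon Q$ therefore converges in law. It is bounded above, so Fatou's lemma, followed by $\epsilon\to0$, yields $EF_t(\mu)\ge\kappa_d-\lambda t$.

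Let $\tau_t=\inf\{s\ge t:V(\rho_s)=0\}$. Mass transport and the optimality of the first-entry rule give

$$EF_t(\mu)=\langle g_t+V(\rho_t)\rangle=\langle g_{\tau_t}\rangle .$$

Now $g_{\tau_t}\le f(\tau_t)+\lambda+\log^+(1/m_{\tau_t})$, and the last term is uniformly integrable by Lemma 3(ii). Thus $\langle-f(\tau_t)\rangle$ stays bounded as $t\downarrow0$. It follows that $\tau=\lim\tau_t$ is positive and that $\langle\tau+|\log\tau|\rangle<\infty$. Since $\tau_t=\tau$ for $t<\tau$, Fatou's lemma gives $\langle g_\tau\rangle\ge\kappa_d$. Equality follows from Lemma 3(i). □

*Upper bound on $\kappa_d$.* Take a scheme of value $\kappa_d$ from Lemma 4, and let $\mathcal M_t=|B_t|^2-dt$. By Lemma 3(ii), $\langle-\log m_\tau\rangle\le0$. Optional sampling then gives

$$\kappa_d\le\Big\langle f(\tau)-\frac{\mathcal M_\tau}{2\tau}+\frac{\mathcal M_{\tau\wedge5}}2\Big\rangle .$$

Put $\mathcal M^*=\sup_{t\le5}|\mathcal M_t|$. If $\tau\notin[1/20,5]$, then $f(\tau)\le-d$, and the integrand is at most $(\mathcal M^*-d)/2$. Otherwise it is at most $-d(\tau-1)^2/100+10\mathcal M^*|\tau-1|$. In both cases it is at most $2500(\mathcal M^*)^2/d$. Doob's inequality gives $E(\mathcal M^*)^2\le200d$. Hence $\sup_d\kappa_d<\infty$.

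*Positivity for each $d$.* Let $\mu(d\theta)=(1+\alpha\cos a\theta_1)\,d\theta$, with a uniform random phase that we suppress from the notation. Put $\varepsilon=e^{-a^2/2}$. Observe until time one, and then choose $\tau\ge1$ by

$$1/\tau=1-\alpha\beta\{1-\cos(a\bar Y_{1,1})\},$$

where $\bar Y_{1,1}$ is the first coordinate of $\bar Y_1$. We fix $a,\beta>0$ and let $\alpha\downarrow0$.

The first term of (4.1) satisfies $\langle f(\tau)\rangle\ge-d\alpha^2\beta^2+o(\alpha^2)$.

For the second, the conditional mean of $|B_\tau|^2/\tau-d$ given time one is $(|B_1|^2-d)/\tau$. A standard normal $Z$ satisfies $E(Z^2-1)\cos(y+aZ)=-a^2\varepsilon\cos y$, and $\langle\cos a\theta_1\rangle=\alpha/2$. So the second term has mean $\alpha^2\beta a^2\varepsilon/4$.

For the third, let $\langle\cdot\rangle_0$ denote the average with Lebesgue measure in place of $\mu$ and the same rule. Lemma 3(ii), applied to that scheme with $\nu=\mu$, gives $\langle m_\tau-1\rangle_0\le0$. Since $m_\tau-1=\alpha e^{-a^2/(2\tau)}\cos(a\bar Y_{\tau,1})$ and $\tau\to1$,

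$$\langle\log m_\tau\rangle\le\langle m_\tau-1\rangle\le\alpha\langle(m_\tau-1)\cos a\theta_1\rangle_0=\alpha^2\varepsilon^2/2+o(\alpha^2).$$

With $\beta=a^2\varepsilon/(8d)$, the value is at least

$$\alpha^2\varepsilon^2\Big(\frac{a^4}{64d}-\frac12\Big)+o(\alpha^2).$$

Choosing $a^4>32d$ proves that $\kappa_d>0$.

*Positivity as $d\to\infty$.* Let $\mu$ put mass $\gamma$ at each point of a Poisson process of intensity $1/\gamma$, where

$$\gamma(2\pi)^{-d/2}=\tfrac13\exp\{(d-3\sqrt{2d})/2\}.$$

For $x\in\mathbb R^d$, let $\tau_x$ be the first $t\le1$ at which $\gamma\varphi_t(\bar Y_t-x)\ge1/3$, and let $\tau_x=1$ if there is none. Then $\tau_x>1/e$. Let $\tau$ be the minimum of $\tau_x$ over the atoms.

By the Mecke formula (Last and Penrose, 2017), $\langle\cdot\rangle$ is the expectation when $\theta=0$ is an atom and the other atoms form an independent Poisson process. Put

$$U_x=\sqrt{d/2}\,(1/\tau_x-1),\qquad Z=\frac{d-|B_1|^2}{\sqrt{2d}}.$$

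Let $U'$ be the maximum of $U_x$ over the other atoms, and let $U=\max(U_0,U')$. Let $p<0.002$ be the probability that a standard normal variable exceeds 3.

The process $W_s=\bar Y_{1/s}$ is a Brownian motion. The threshold for $x=0$ is met at time $t=1/s$ exactly when

$$(ds-|W_s|^2)/s\ge d\log s+3\sqrt{2d}.$$

Hence $\sqrt{2d}\,U_0\le\sup_{s\le e}\big||W_s|^2-ds\big|$, so $U_0$ has bounded fourth moments. On intervals of length $O(d^{-1/2})$, the martingale $|W_s|^2-ds$ changes by $o_P(\sqrt d)$. Therefore

$$U_0-(Z-3)^+\to0\ \text{in }L^2,\qquad 1\{U_0>0\}-1\{Z>3\}\to0\ \text{in probability}. \tag{4.5}$$

The same is true if the threshold $1/3$ is replaced by any fixed positive number.

The variable $U'$ is determined by $(W_s-W_1)_{s\ge1}$ and by the other atoms as seen from $W_1$. It is therefore independent of $Z$. On $\{U_x>0\}$ we have $\gamma\varphi_{\tau_x}(\bar Y_{\tau_x}-x)=1/3$. So, for $y\ge0$,

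$$P(U'>y)\le3\int E_0[\varphi_{\tau_x}(\bar Y_{\tau_x}-x);\,U_x>y]\,dx=3P(U_0>y). \tag{4.6}$$

For the equality, change measure from $P_0$ to $P_x$ as in (4.2), translate by $-x$, and integrate over $x$.

We now bound the three terms of (4.1). Since $f(\tau)\ge-U^2/2$, and the normal tail beyond $3+y$ is at most $pe^{-3y}$,

$$\langle f(\tau)\rangle\ge-2EU_0^2\ge-4p/9+o(1).$$

By optional sampling, the second term has mean $EUZ$. Write $U=U_0+U'-\min(U_0,U')$. We have $EU'Z=0$ and $E(Z-3)^+Z\to p$. By (4.5) and (4.6),

$$EUZ\ge p-3p^2+o(1).$$

For the third term we bound $\langle m_\tau\rangle$. The atom at the origin contributes at most
$$E\min\Big\{\tfrac13,\ \sup_{t\le1}\gamma\varphi_t(\bar Y_t)\Big\}=p/3+o(1).$$
By the Mecke formula, the other atoms contribute

$$\int E\varphi_{\tau\wedge\tau_x}(\bar Y_{\tau\wedge\tau_x}-x)\,dx=1+\int E[\varphi_{\tau_x}(\bar Y_{\tau_x}-x)-\varphi_\tau(\bar Y_\tau-x);\,\tau_x<\tau]\,dx .$$

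The first term in the last integral contributes at most $p+o(1)$, by (4.6).

The subtracted term contributes at least $P(U=0,\,U_{X'}>0)$, where $X'=W_1-W_1'$ and $W_1'$ is an independent standard normal vector. Relation (4.5) applies to $U_{X'}$, with $W_1'$ in place of $W_1$, and $W_1'$ is independent of $U$. So this probability is at least $p(1-4p)+o(1)$. Altogether,
$$\langle\log m_\tau\rangle\le\langle m_\tau\rangle-1\le p/3+4p^2+o(1).$$

Adding the three bounds gives $\liminf_d\kappa_d\ge2p/9-7p^2>0$. □

## 5. Proof of Theorem 3

The main step concerns the schemes of Lemma 4.

**Lemma 5.** *The measure $\mu$ of Lemma 4 is almost surely carried by the zero set of a real analytic function that is not identically zero. In particular it is singular, and for $d=1$ its support is discrete.*

**Proof.** For $\mu\ne0$ define $i(x)=E_xg_\tau(x)$. We show that $i=\kappa_d$ almost everywhere with respect to $\mu$, that $i$ is analytic, and that $i$ is not identically $\kappa_d$.

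*Step 1: $i=\kappa_d$ almost everywhere.* Let $b$ be an invariant function of $(\mu,\theta)$ with $|b|\le1$ and $\langle b\rangle=0$. Use the same rule with the measure $\nu=(1+\epsilon b)\mu$. Then $|m^\nu_\tau/m_\tau-1|\le\epsilon$, and this difference has nonpositive mean by Lemma 3(ii). The new value is

$$\big\langle(1+\epsilon b)\{g_\tau-\log(m_\tau^\nu/m_\tau)\}\big\rangle\ge\kappa_d+\epsilon\langle bi\rangle-\epsilon^2 .$$

It cannot exceed $\kappa_d$. Applying this to $\pm b$ gives $\langle bi\rangle=0$ for every such $b$, which proves the claim.

*Step 2: $i$ is analytic.* Fix a typical $\mu\ne0$. Then $\int(1+|\theta|)^{-d-1}d\mu<\infty$, and $E_{x_0}|\log\tau|<\infty$ for some $x_0$. Fix $x\in\mathbb R^d$. Constants in this step may depend on $\mu$ and $x$.

We first show that $\tau$ has an exponential tail under $P_x$. Compare the tail of $\rho_t$ with its mass on a fixed ball charged by $\mu$. This gives an $R$ such that
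$$\int|\theta-x|^2\rho_t(d\theta)\le R^2\quad\text{whenever } t\ge1\text{ and }|\bar Y_t-x|\le1 .$$

Suppose these two conditions hold and $\tau>t$. The remaining time is the optimal rule for the prior $\rho_t$. By (4.3), there is a fixed $h$ such that, under that prior, it is at most $h$ with probability at least $1/2$. On $[t,t+h]$ the corresponding mixture law has relative entropy at most $hR^2/2$ from $P_x$. So the conditional $P_x$-probability of stopping by $t+h$ is at least some fixed $\eta>0$. Thus

$$P_x(\tau>t+h)\le(1-\eta)P_x(\tau>t)+Ce^{-t/4},$$

which gives the exponential tail.

For real $z$ we now have

$$i(z)=E_x\big[g_\tau(z)\exp\{(z-x)\cdot B_\tau-\tau(z-x)\cdot(z-x)/2\}\big], \tag{5.1}$$

where

$$g_\tau(z)=a_d-\lambda\tau+z\cdot Y_\tau-\tau z\cdot z/2-\log\int e^{\theta\cdot Y_\tau-\tau|\theta|^2/2}\mu(d\theta).$$

The integrand of (5.1) is entire in $z$. It suffices to dominate it on a complex ball $|z-x|\le\delta$.

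The variable $\xi=\sup_{t>0}(|B_t|^2/t-|\log t|)$ has moments of all orders. The polynomial growth of $\mu$, together with a ball of positive mass, gives
$$|g_\tau(z)|\le C(1+\xi+\tau+|\log\tau|).$$
The exponential factor is at most $\exp(\delta|B_\tau|+\delta^2\tau/2)$. This is square integrable for small $\delta$, by the tail bound.

Only the term $|\log\tau|$ on $\{\tau\le1\}$ remains. If $|B_\tau|>1$, then $\tau$ exceeds the exit time of $B$ from the unit ball, whose logarithm has all moments. If $|B_\tau|\le1$, the exponential factor and the likelihood ratio of $P_x$ to $P_{x_0}$ are bounded, and $E_{x_0}|\log\tau|<\infty$ applies. Hence $i$ is analytic.

*Step 3: $i$ is not identically $\kappa_d$.* Suppose that the invariant event $\{\mu\ne0,\ i\equiv\kappa_d\}$ has positive probability.

Condition on any invariant event under which $\mu$ has intensity $s>0$. By Step 1, the measure $\mu/s$ with the same rule has value $\kappa_d+\log s$, so $s\le1$. This applies both to our event and to its complement, and the intensities average to one. The conditional intensity on our event is therefore one. So we may assume that $i\equiv\kappa_d$ almost surely.

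Rescale time by a factor $s$ and space by $s^{-1/2}$, keeping the intensity equal to one. The value changes by $\lambda\{\log s-(s-1)\langle\tau\rangle\}$. This cannot be positive, so $\langle\tau\rangle=1$. If $\tau$ were identically one, the value would be $\langle-\log m_1\rangle\le0$, contrary to Theorem 2. Therefore

$$\langle\tau^2\rangle>\langle\tau\rangle=1. \tag{5.2}$$

We now improve the scheme. The idea is that an experiment at a randomly perturbed parameter can be simulated in less than its nominal time.

Fix a small $\sigma>0$. Under $P_\theta$ write $\theta'=\bar Y_{1/\sigma}=\theta+\sqrt\sigma Z$, where $Z$ is a standard normal vector, and put

$$\bar Y'_t=\bar Y_{t/(1+\sigma t)} .$$

The process $\bar Y_{1/s}-\theta$ is a Brownian motion in $s$. Given $Z$, the path $\bar Y'$ therefore has the law of $\bar Y$ under $P_{\theta'}$. Apply the rule $\tau$ to $\bar Y'$. The time actually used is

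$$\tau'=\frac\tau{1+\sigma\tau}=\tau-\frac{\sigma\tau^2}{1+\sigma\tau}\le\frac1\sigma .$$

Let $q_1$ be the density $d\rho_\tau/d\mu$ computed from $\bar Y'$. Since $i(\theta')=\kappa_d$, Wald's identity gives

$$E_\theta[\log q_1(\theta)-\lambda\tau'+a_d\mid Z]=\kappa_d+\sigma E_{\theta'}\Big[\frac{\lambda\tau^2}{1+\sigma\tau}-\frac{|Z|^2\tau}2\Big]. \tag{5.3}$$

To guard against large $Z$, precede this experiment with an independent observation of length $\sigma^2$. Let $q_2$ be the posterior density, with respect to $\mu$, based on that observation alone. Jensen's inequality gives $\langle\log m_{\sigma^2}\rangle\le\langle\log m_1\rangle<\infty$, so $\langle\log q_2\rangle\ge d\log\sigma-C$.

Apply Lemma 3(i) with $q=(1-\sigma^2)q_1+\sigma^2q_2$. On the event $G=\{\sigma|Z|^2\le\lambda\}$, use $q\ge(1-\sigma^2)q_1$ and (5.3). On its complement, use $q\ge\sigma^2q_2$ and $\tau'\le1/\sigma$. The complement is independent of $q_2$, and its probability is exponentially small in $1/\sigma$. We obtain

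$$\Big\langle1_G\Big\{\frac{\lambda\tau^2}{1+\sigma\tau}-\frac{|Z|^2\tau}2\Big\}\Big\rangle\le o(1)\qquad(\sigma\downarrow0), \tag{5.4}$$

where $\tau$ has its law under $P_{\theta'}$.

On $G$, the expression in braces is nonnegative if $\tau\ge|Z|^2/\lambda$, and it is at least $-|Z|^4/(2\lambda)$ otherwise. As $\sigma\downarrow0$, the law of $\tau$ under $P_{\theta'}$ converges in total variation to its law under $P_\theta$. Fatou's lemma and $E|Z|^2=2\lambda$ turn (5.4) into $\langle\tau^2\rangle\le\langle\tau\rangle$. This contradicts (5.2). □

Lemmas 4 and 5 have the following consequence. For each $\epsilon>0$ there are $\delta>0$ and $L_0$ such that

$$L\ge L_0\ \text{ and }\ v(u;L)\ge\kappa_d-\delta\quad\Longrightarrow\quad(u\wedge u_L)(\mathbb R^d)\le\epsilon. \tag{5.5}$$

Otherwise Lemma 4 would produce a measure with a nonzero absolutely continuous part. Under the conclusion of (5.5), some set has $u$-mass at least $1-\epsilon$ and $u_L$-mass at most $\epsilon$.

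Now let $w_n$ be as in Theorem 3. By (2.2) and (3.3), for each fixed $L$,

$$\Delta_n(w_n)+\sum_jP(J=j)\{v(L)-v(u^j;L)\}\le v(L)-\kappa_d+o(1). \tag{5.6}$$

Both terms on the left are nonnegative, and $v(L)-\kappa_d\to0$ as $L\to\infty$.

By Pinsker's inequality, the first term forces the law of $J$ to be close to uniform in total variation. The cells shrink, and the uniform law on them converges weakly to $w^*$. Letting $n\to\infty$ and then $L\to\infty$ proves that $w_n\to w^*$ weakly.

By Markov's inequality applied to the second term, the cells with $v(u^j;L)<\kappa_d-\delta$ have total mass at most $(v(L)-\kappa_d)/\delta+o(1)$. Choose $L\ge L_0$ so that this is eventually below $\epsilon$. In each remaining cell take the set supplied by (5.5). The union of these sets has $w_n$-mass at least $1-2\epsilon$ and $w^*$-mass at most $\epsilon+o(1)$. Letting $\epsilon$ decrease slowly with $n$ gives the sets $E_n$. □

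## 6. Interpretations of the results

### 6.1. Channel capacity

Clarke and Barron interpret $b_n$ as the asymptotic capacity of a channel with one sender and $n$ conditionally independent receivers who pool their outputs. Yang and Combes (2025) develop this view for large antenna arrays.

Suppose instead that, for each symbol, the decoder consults receivers one at a time, and may consult $n$ on average. A stopping rule defines a memoryless channel with output $X^N$. By Shannon's theorem and Theorem 1, the rate $b_n+\kappa_d+o(1)$ is then achievable. Equivalently, the rate $b_n$ is reached with only $(e^{-2\kappa_d/d}+o(1))n$ receivers on average. By (2.3), input letters drawn from Jeffreys' prior give no such saving.

### 6.2. Bounds on the cumulative risk

For a given rule $N$, the information $I(\Theta;X^N)$ is the least Bayes risk

$$E\sum_{k=1}^ND(p_\Theta\|\hat p_k)$$

over all predictive densities $\hat p_k$ based on $X^{k-1}$. It is also the least average redundancy, with ideal codelengths, of a code for the stopped sample. Theorem 1 supplies a prior and a stopping rule of mean at most $n$ under which every predictor has risk at least $b_n+\kappa_d+o(1)$. This holds even if the predictor knows both the prior and the rule.

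### 6.3. Reference priors

A reference prior may be described as a weak limit of maximizers of the information. It may also be described as a prior that attains the maximal information up to $o(1)$. For fixed samples, Jeffreys' prior fits both descriptions. Under the constraint (1.1), it still fits the first, but Theorem 3 shows that no fixed prior fits the second. Jeffreys' prior determines how much mass each region of the parameter space should receive, and within each region that mass must be placed on a set of vanishing volume.

## References

Abbott, M.C. and B.B. Machta (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Statist. Phys.* **176**, 214–227.

Anantharam, V. and F. Baccelli (2015). Capacity and error exponents of stationary point processes under random additive displacements. *Adv. Appl. Probab.* **47**, 1–26.

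Berger, J.O., J.M. Bernardo and M. Mendoza (1989). On priors that maximize expected information. In: J.P. Klein and J.C. Lee, Eds., *Recent Developments in Statistics and Their Applications.* Freedom Academy, Seoul.

Bernardo, J.M. (1979). Reference posterior distributions for Bayesian inference. *J. Roy. Statist. Soc. Ser. B* **41**, 113–147.

Clarke, B.S. and A.R. Barron (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41**, 37–60.

DeGroot, M.H. (1962). Uncertainty, information, and sequential experiments. *Ann. Math. Statist.* **33**, 404–419.

Duncan, T.E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* **19**, 215–220.

Firdaus, I M.T.H., L. Barletta and A. Dytso (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process.* Cambridge Univ. Press, Cambridge.

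Last, G. and H. Thorisson (2009). Invariant transports of stationary random measures and mass-stationarity. *Ann. Probab.* **37**, 790–813.

Lindley, D.V. (1956). On a measure of the information provided by an experiment. *Ann. Math. Statist.* **27**, 986–1005.

Polyanskiy, Y., H.V. Poor and S. Verdú (2011). Feedback in the non-asymptotic regime. *IEEE Trans. Inform. Theory* **57**, 4903–4925.

Robbins, H. (1970). Sequential estimation of an integer mean. In: *Scientists at Work: Festschrift in Honour of Herman Wold.* Almqvist and Wiksell, Uppsala.

Scholl, H.R. (1998). Shannon optimal priors on independent identically distributed statistical experiments converge weakly to Jeffreys' prior. *Test* **7**, 75–94.

Shiryaev, A.N. (1978). *Optimal Stopping Rules.* Springer, New York.

Smith, J.G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Inform. Control* **18**, 203–219.

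Sun, D. and J.O. Berger (2008). Objective Bayesian analysis under sequential experimentation. arXiv:0805.3064.

Yang, S. and R. Combes (2025). From Bayesian asymptotics to general large-scale MIMO capacity. arXiv:2504.13325.

Ye, K. (1993). Reference priors when the stopping rule depends on the parameter of interest. *J. Amer. Statist. Assoc.* **88**, 360–363.
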